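# Auditing with Rare Trusted Links: Optimal Regret for Distributed Online Optimization against a Byzantine Majority of Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed online optimization survives arbitrary Byzantine edge attacks if a few known trusted links connect the agents every $B$ rounds. Methods confined to these links suffer regret $\Omega(\sqrt{BT})$. We determine how much the other links can help when any number of them may be attacked. Our algorithm optimizes over the untrusted links and uses the trusted ones only for delayed audits. Suppose each agent has at most $N$ candidate routes of $D$ hops, and its unknown honest routes change fewer than $S$ times. Up to scale, the static regret is then
$$O\Big(\sqrt{DT}+B\sqrt{\min\{S(1+\ln N),\,T/B\}}\Big).$$
The trusted delay thus enters additively, and the bound never exceeds order $\sqrt{BT}$. The algorithm runs in polynomial time, uses only function values, sends one vector per untrusted link per round, and does not know $S$. We extend the bound to dynamic regret and prove that it is minimax optimal. The additive term is also tight for every acyclic network of routes. For bounded $S$, order $\sqrt T$ trusted rounds are necessary and sufficient for the attack-free rate, and these rounds need to carry only scalars.

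## 1 Introduction

### 1.1 Background and motivation

Protected communication is scarce, so most links in a large network are unprotected. Liu, Tang and Mei [1] model this by dividing the links of a time-varying digraph into trusted, normal and adversarial ones. Agents cannot tell the last two types apart. Assuming that the trusted links are uniformly jointly connected, they obtain sublinear dynamic regret for the unweighted sum of losses under zeroth-order feedback.

In their algorithms, states are mixed only along trusted links, and the bounds gain nothing from the normal links. Their experiments nevertheless suggest that untrusted links help, especially when trusted contacts are sparse. They leave open an explanation of this trend and guarantees beyond uniform joint connectivity.

We address the question underlying both: *how much can untrusted links reduce regret, and how little trust is then needed?* The difficulty is that honest links may be a small minority in a cut. Between two trusted contacts, the adversary can then impersonate one side of the cut perfectly. We show that it can do so only about $\ln N$ times while the honest routes stay fixed, and that a simple averaging scheme pays for no more than this.

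### 1.2 Literature review

Under node attacks, exact minimization of the original sum is generally impossible [2]. Online guarantees accordingly concern weighted regret [3] or stochastic losses [4]. External observations of trustworthiness restore exact convergence even against a malicious majority [5].

Without trusted links, reliable communication requires connectivity above twice the number of faults [7,8]. Recent exact learning under edge attacks likewise assumes an attack budget and redundant paths [6]. A reliable public channel allows one message to be sent over many wires with only one honest wire [9]. Cryptographic routing protocols locate faulty links or nodes and then avoid them [10,11]. These works do not study regret, and the latter ones rely on secret keys, which our adversary could read.

For a single learner, feedback delay $B$ costs $\Theta(\sqrt{BT})$ in static regret [12], and dynamic versions appear in [13]. Accurate provisional feedback reduces this cost [14,15]. Here the provisional feedback must be produced by a hostile network, and its total error is what has to be bounded.

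We borrow halving [16], path counting [17], clipped gossip [19], error feedback [20] and polynomial fingerprints. The lower bounds combine the mirror argument of [7] with the blocking argument of [12]. The logarithm of the number of paths also governs online shortest paths, a different problem, for which [18] constructs graphs attaining it.

### 1.3 Contributions

a) We give an algorithm that is safe against every attack in the model of [1]. It attains the attack-free rate plus an additive term whenever some routes stay honest (Theorem 2). A second algorithm needs only a protected scalar channel.

b) We prove a lower bound that matches simultaneously in the number of agents, horizon, path length, trusted delay, honest diameter and number of route changes (Theorem 3).

c) We show that $\ln N$ is the correct measure on every acyclic network of routes (Theorem 4).

**Table 1.** Static regret for fixed $n,d,D$, with deterministic differences.

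| Method | Honest routes fixed | Arbitrary attack |
|---|---|---|
| [1] | $C(B)\sqrt T$ | $C(B)\sqrt T$ |
| Any method using only trusted links | $\Omega(\sqrt{BT})$ | $\Omega(\sqrt{BT})$ |
| Algorithm 1 | $O(\sqrt T+B)$ | $O(\sqrt{BT})$ |
| Algorithm 2 (scalar audits) | $O(\sqrt T+B)$ | no guarantee |
| Any method | $\Omega(\sqrt T+B)$ | $\Omega(\sqrt{BT})$ |

Section 2 gives the model and algorithms, Section 3 the results, and Section 4 an example. Proofs are in the appendices.

*Notation.* $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, and $\mathcal P_C$ is the projection onto $C$. The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants.

## 2 Preliminaries, Problem Formulation and Algorithm Design

### 2.1 Preliminaries: zeroth-order distributed online optimization

In round $t=1,\dots,T$, each agent $i\in V=\{1,\dots,n\}$ chooses $x_t^i\in X$, queries values of its loss $f_t^i$, and then communicates. The losses are fixed in advance.

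**Assumption 1.** $X$ is compact and convex, and $r\mathbb B\subseteq X\subseteq M\mathbb B$ with $r>0$.

**Assumption 2.** Every $f_t^i$ is convex and $L$-Lipschitz on $X$.

Let $f_t=\sum_j f_t^j$. For comparators $u_t\in X$ with $\sum_t\|u_{t+1}-u_t\|\le P$, the dynamic regret [21] is
$$\mathrm{regret}_T^i=\sum_{t=1}^T\big(f_t(x_t^i)-f_t(u_t)\big).$$
Taking $P=0$ gives static regret. Taking per-round minimizers gives the dynamic regret of [1]. Put
$$K=1+P/M,\qquad \psi(x)=\min\{x,\sqrt{Kx}\}.$$
The function $\psi$ is increasing, and $\psi(cx)\le c\psi(x)$ for $c\ge1$.

### 2.2 Problem formulation

In each round, a link $u\to v$ is absent, trusted, normal or adversarial. Trusted and normal links are called *honest* and deliver messages unchanged. Both ends recognize a trusted link, and self-loops are trusted. Receivers know the link on which each message arrives. As in [1], messages consist of real numbers.

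The adversary chooses all messages on adversarial links, whose number is unrestricted. It is computationally unbounded and knows the losses, all states, all messages and all coins drawn so far. It does not know future coins.

**Assumption 3.** For a known $B$, any $B$ consecutive rounds contain a time-respecting path of trusted links from every agent to every other agent.

Hence anything flooded over trusted links is known to all agents $B$ rounds later. Joint connectivity with period $B_0$, as in [1], gives $B=(n-1)B_0$. We allow $B$ to grow with $T$.

Time is divided into *phases* of $h\ge2D$ rounds. The agents agree on a leader $o$ and a *plan*, which is a sequence $F_1,\dots,F_{2D}$ of sets of links. An *arc* $(\ell,u,v)$ stands for the use of the link $u\to v\in F_\ell$ in round $\ell$ of each phase.

An *inward route* of $j$ is a walk from $j$ to $o$ using one arc at each level $1,\dots,D$. An *outward route* of $j$ is a walk from $o$ to $j$ using levels $D+1,\dots,2D$. A set of arcs is *sufficient* if it contains a route of each kind for every agent. The plan is assumed sufficient, and $N$ denotes the largest number of routes of one kind for one agent.

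**Definition 1.** An execution is *$S$-stable* if its rounds can be divided into at most $S$ intervals, each having a sufficient set of arcs that are honest at every use in that interval.

The agents know neither $S$, nor the intervals, nor these sets. We put $S=\infty$ if no such division exists, so stability is not an additional assumption.

**Remark 1.** The *full plan* $F_\ell=V\times V$ requires no knowledge of the topology and has $N=n^{D-1}$. An execution is $S$-stable for it if, in each of $S$ intervals, the links that stay honest form a digraph of diameter at most $D$. For $D=n-1$, this is just strong connectivity.

### 2.3 Algorithm design

We take $h\le B\le T$, enlarging $B$ if necessary. We round $B$ up to a multiple of $h$, and $T$ up to a multiple of $B$, padding with zero losses and trusted links. Each at most doubles. A *block* consists of $B$ rounds.

#### 2.3.1 Clipped mixing

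A *pass* uses a sufficient arc set $A$ and a compact convex set $C$. At level $\ell$, agent $u$ sends its current vector $\xi_{\ell-1}(u)\in C$. Agent $v$ records $\tilde\xi_\ell(u,v)$, taken to be $0$ if the message is missing or malformed. It computes
$$\mu_\ell(v)=\sum_{u:(\ell,u,v)\in A}\mu_{\ell-1}(u),\qquad
\xi_\ell(v)=\sum_{u:(\ell,u,v)\in A}\frac{\mu_{\ell-1}(u)}{\mu_\ell(v)}\,\mathcal P_C\big(\tilde\xi_\ell(u,v)\big).\tag{1}$$
An agent with zero weight $\mu$ holds $\mathcal P_C(0)$.

The *inward pass* uses levels $1,\dots,D$ and starts from $\mu_0(j)=1/N_A(j)$, where $N_A(j)$ counts the inward routes of $j$ in $A$. The *outward pass* uses the remaining levels and starts with weight $1$ at $o$ and $0$ elsewhere. The weights depend only on $A$ and are computed locally.

#### 2.3.2 Audits

Block $k$ uses an arc set $A_k$. Let $\Lambda_k\subseteq A_k$ consist of the arcs on which, in some phase of block $k$, the recorded vector differed from the sender's vector.

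After block $k$, each agent $v$ draws $\omega_v$ uniformly from $[0,1]$. For each incoming arc, it treats the numbers recorded during the block as the coefficients of a polynomial and evaluates it at $\omega_v$. During block $k+1$, it floods $\omega_v$ and these values over trusted links. Each sender evaluates the polynomial formed from what it sent, and floods the outcome of the comparison during block $k+2$.

Distinct polynomials agree at finitely many points, and $\omega_v$ is drawn after the records are fixed. Almost surely, therefore, every agent knows $\Lambda_k$ when block $k+3$ starts. Let $A_1=A_2=A_3$ be the set of all arcs, and put
$$A_{k+3}=\begin{cases}A_k\setminus\Lambda_k&\text{if this set is sufficient},\\ \text{all arcs}&\text{otherwise (a reset).}\end{cases}\tag{2}$$

Let $\varepsilon_k^{j,\rm in}$ be the fraction of $j$'s inward routes in $A_k$ that meet $\Lambda_k$. Define $\varepsilon_k^{j,\rm out}$ likewise, and let $\varepsilon_k^j\in[0,2]$ be their sum. All these quantities are obtained by counting paths in a layered graph, with a number of arithmetic operations linear in the size of the plan.

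#### 2.3.3 Zeroth-order gradient estimation

Let $X_\delta=(1-\delta/r)X$ with $0<\delta\le r/(2T)$. Throughout phase $p$, agent $j$ plays one point $\bar x_p^j\in X_\delta$. It uses either of the estimators in [1].

*Randomized difference.* With a fresh uniform unit vector $v$,
$$g_t^j=\frac d{2\delta}\big[f_t^j(\bar x_p^j+\delta v)-f_t^j(\bar x_p^j-\delta v)\big]v .$$
Here $h=\max\{2D,\lceil c_1d\ln(4dT)\rceil\}$, with the absolute constant $c_1$ of Appendix D.

*Deterministic difference.* The vector $g_t^j$ consists of the central differences with step $\delta$ along the $d$ coordinates. As in [1], this requires twice differentiable losses with diagonal Hessian entries bounded by $L_H$. Here $h=2D$, and we also require $\delta\sqrt d\,L_H\le L/T$.

In both cases, agent $j$ forms
$$a_p^j=\mathcal P_{2Lh\mathbb B}\Big(\sum_{t\in\text{phase }p}g_t^j\Big).$$

**Framework 1.** Set $z_0=\bar x_1^j=a_0^j=0$. In phase $p$ of block $k$:

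1. Each $j$ plays $\bar x_p^j$ and accumulates $a_p^j$.
2. The agents run an inward pass on $A_k$ with $C=2Lh\mathbb B$ and inputs $a_{p-1}^j$. The leader sets $\hat y_p=n\,\xi_D(o)$, an estimate of $y_p=\sum_ja_{p-1}^j$.
3. The leader computes $z_p=\mathcal P_{X_\delta}\big(z_{p-1}-\alpha_k(\hat y_p+c_p)\big)$.
4. The agents run an outward pass on $A_k$ with $C=C_k$ and input $z_p$. The output at $j$ is $\bar x_{p+1}^j$.

**Algorithm 1 (audits with correction).** Let $w_k$ be the leader's iterate at the end of block $k$, with $w_{-1}=w_0=0$. During block $k+1$, the trusted links also flood $w_k$ and the $n$ vectors $\sum_{p\in\text{block }k}a_{p-1}^j$. In the first phase $p'$ of block $k+2$, set
$$c_{p'}=\sum_{p\in\text{block }k}(y_p-\hat y_p).$$
All other $c_p$ are zero. With $\hat E_k=8+\max_j\sum_{k'\le k-3}\varepsilon_{k'}^j$ for $k\ge0$, use
$$\alpha_k=\frac{MK}{nL\big(\sqrt{KhT}+B\psi(\hat E_k)\big)},\qquad C_k=X_\delta\cap\big(w_{k-2}+12nLB\alpha_{k-1}\mathbb B\big).$$

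**Algorithm 2 (scalar audits).** Use $c_p=0$, $C_k=X_\delta$ and $\alpha_k=\frac M{nL}\sqrt{K/(hT)}$.

## 3 Consensus of Estimates and Optimality of Regret

### 3.1 Theoretical analysis for Algorithms 1 and 2

The first lemma bounds the damage in a block by the fraction of routes that the adversary exposes. The second bounds the total exposure. Statements about the algorithms hold almost surely.

**Lemma 1.** In phase $p$ of block $k$,
$$\|y_p-\hat y_p\|\le4Lh\sum_j\varepsilon_k^j .$$
If $z_p\in C_k$, then also $\|\bar x_{p+1}^j-z_p\|\le\varepsilon_k^j\operatorname{diam}C_k$ for all $j$.

Define
$$m=\min\{S(1+\ln N),\ T/B\}.\tag{3}$$

**Lemma 2.** In an $S$-stable execution, $\sum_k\varepsilon_k^j\le12m$ for every $j$.

*Proof:* See Appendix B for both lemmas.

For the next two theorems, let Assumptions 1–3 hold, and let the execution be $S$-stable for a given $S\le\infty$. Put
$$\Phi=\psi(m)\ \text{ for Algorithm 1},\qquad \Phi=m\ \text{ for Algorithm 2}.$$

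**Theorem 1 (Consensus of estimates).** For all $i,j\in V$,
$$h\sum_p\|\bar x_p^j-z_{p-1}\|\lesssim MB\Phi,\qquad\text{and hence}\qquad\sum_{t=1}^T\|x_t^i-x_t^j\|\lesssim MB\Phi .$$

*Proof:* See Appendix C.

**Theorem 2 (Regret).** For every agent $i$ and all comparators of path length at most $P$,
$$\mathbb E\big[\mathrm{regret}_T^i\big]\lesssim nLM\big(\sqrt{KhT}+B\Phi\big).\tag{4}$$
In particular, Algorithm 1 has expected regret $\lesssim nLM\sqrt{KBT}$ under every attack.

*Proof:* See Appendix D.

The first term in (4) depends on neither the attack nor the trusted links. The second is at most $nLMBS(1+\ln N)$, regardless of the horizon, the dimension and the number of adversarial links.

### 3.2 Lower bounds

In this subsection, $X=M\mathbb B$ and the losses are linear. In rounds divisible by $B$, all pairs of agents are joined by trusted links. In other rounds, only self-loops are trusted. The lower bounds apply to randomized algorithms with unlimited messages and computation, in which each agent observes its entire loss and knows all parameters.

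**Theorem 3 (Minimax regret).** Let $n\ge16$, $4\le D\le n/4$, $2D\le B\le T$, $S\ge1$ and $P\ge0$. On the complete digraph, consider all attacks for which, in each of at most $S$ intervals partitioning the horizon, the links that stay honest have diameter at most $D$. Up to absolute constants, the minimax value of $\max_i\mathbb E[\mathrm{regret}_T^i]$ is
$$nLM\Big(\min\{T,\sqrt{KDT}\}+B\,\psi\big(\min\{SD\ln n,\ T/B\}\big)\Big).\tag{5}$$
Algorithm 1 with the full plan and deterministic differences attains it for all $S$ simultaneously. Any algorithm that ignores untrusted links has worst-case regret $\gtrsim nLM\min\{T,\sqrt{KBT}\}$, even without an attack.

Next, let $H$ be any acyclic digraph that is the union of its $N\ge2$ paths from a vertex $s$ to a vertex $o$. Form a network of $n\ge2|V(H)|$ agents from the edges of $H$, honest links from every agent to $s$, and honest links from $o$ to every agent.

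**Theorem 4 (Every acyclic network).** Consider all attacks that leave an $s$–$o$ path of $H$ honest in each of at most $S$ intervals partitioning the horizon. Every algorithm has worst-case regret $\gtrsim nLMB\psi(m)$, with $m$ as in (3). Conversely, these attacks are $S$-stable for a plan with exactly this $N$. Thus the additive term for Algorithm 1 is optimal for every $H$.

*Proof of Theorems 3–4:* See Appendices E and F.

**Remark 2.** In Theorem 3, any single block can be completely hidden from an agent. The gain over $\sqrt{BT}$ arises because hiding one block uses up part of the adversary's ability to hide later ones. The lower bounds concern general comparators, including static regret. We do not claim them for comparators restricted to per-round minimizers.

### 3.3 Comparison between the two algorithms

Both algorithms send at most one vector per untrusted link per round. In Algorithm 2, the trusted links carry $O(1)$ scalars per arc per block, independently of $d$ and $B$. A protected scalar channel therefore suffices, provided the honest routes can carry vectors.

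Algorithm 1 floods $n+1$ further vectors per block. In return, it replaces $m$ by $\psi(m)$ and remains safe when no route stays honest. The two bounds coincide when $m\le K$.

## 4 Example: Sparse Trusted Bridges

Fix $n,d,D,P$ and use deterministic differences. For $B=T^\gamma$ and $S=T^\kappa$, the minimax regret (5) has exponent
$$\max\Big\{\frac12,\ \min\Big\{\gamma+\frac\kappa2,\ \frac{1+\gamma}2\Big\}\Big\}.$$
Methods using only trusted links have exponent at least $(1+\gamma)/2$.

For bounded $S$, the rate $\sqrt T$ is therefore attainable exactly when $B=O(\sqrt T)$. Irregular schedules do not help: by Appendix E, a single gap of $g$ rounds without trusted links forces regret of order $g$. So order $\sqrt T$ scheduled trusted rounds are necessary and sufficient.

Setting II of [1] lies at this threshold. It has two equal clusters in a complete network, with trusted links inside each cluster and a permanently attacked matching between them. One bridge is trusted at intervals $20,30,40,\dots$, which violates the connectivity assumption of [1].

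In that network $B=O(\sqrt T)$, the honest links have diameter $2$, and $S=1$. Both of our algorithms have regret $O(\sqrt T)$. On the other hand, there are order $\sqrt T$ gaps of length of order $\sqrt T$. Lemma 4 below then gives worst-case regret $\Omega(T^{3/4})$ for every method using only trusted links.

## 5 Conclusion

Untrusted links turn the cost of sparse trust from a factor into an additive term, even if most of them are Byzantine. This term is determined by the trusted delay, the number of route changes and the logarithm of the number of routes. Three questions remain open here: whether scalar audits can attain $\psi(m)$ when $m>K$, the optimal dimension dependence with two queries per round, and the rates for strongly convex losses.

## Appendix A. Commonly used results

**(A1)** If $z^+=\mathcal P_C(z-\alpha v)$ with $C$ closed and convex, then for $u\in C$,
$$\langle v,z^+-u\rangle\le\frac{\|z-u\|^2-\|z^+-u\|^2}{2\alpha}.$$
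This follows from $\langle z-\alpha v-z^+,u-z^+\rangle\le0$.

**(A2)** [22,23] Let $f$ be convex and $L$-Lipschitz on $\mathbb R^d$, and let $\hat f(x)$ be its average over $x+\delta\mathbb B$. Then $\hat f$ is convex, $L$-Lipschitz and within $L\delta$ of $f$. The randomized difference at $x$ satisfies $\mathbb Eg=\nabla\hat f(x)$ and $\mathbb E\|g\|^2\le c_0dL^2$ for an absolute $c_0$. Losses on $X$ extend to such functions.

**(A3)** [24] If $\zeta_t$ are independent centered vectors in a Hilbert space, with $\|\zeta_t\|\le b$ and $\sum_t\mathbb E\|\zeta_t\|^2\le v$, then
$$\Pr\Big(\Big\|\sum_t\zeta_t\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

**(A4)** A sum $Y$ of $q$ independent uniform signs satisfies $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{q/3}$, by Hölder's inequality.

## Appendix B. Proof of Lemmas 1 and 2

*Lemma 1.* The weights in (1) define a random walk backwards through the levels, and their product along a route telescopes.

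In the inward pass, $\mu_D(o)=\sum_jN_{A_k}(j)\mu_0(j)=n$. The walk from $o$ therefore follows each inward route of $j$ with probability $1/(nN_{A_k}(j))$. It ends at a uniform agent and meets $\Lambda_k$ with probability $\frac1n\sum_j\varepsilon_k^{j,\rm in}$.

In the outward pass, the walk from $j$ follows a uniform outward route of $j$. It meets $\Lambda_k$ with probability $\varepsilon_k^{j,\rm out}$.

All held vectors lie in $C$, so the projection leaves messages on arcs outside $\Lambda_k$ unchanged. Unrolling (1) shows that the output is the expectation of the following point of $C$. If the walk meets $\Lambda_k$, the point is the projected message on the first such arc. Otherwise, it is the input at the end of the walk.

The output thus differs from the expected input by at most $\operatorname{diam}C$ times the probability of meeting $\Lambda_k$. The expected inputs are $y_p/n$ and $z_p$, and $\operatorname{diam}(2Lh\mathbb B)=4Lh$. $\square$

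*Lemma 2.* The bound $2T/B$ is immediate. Let $S<\infty$. Divide each residue class of blocks modulo $3$ into *epochs*, each ending at a reset or at the last block of the class.

If $k$ is not last in its epoch, (2) multiplies the number of inward routes of $j$ by $1-\varepsilon_k^{j,\rm in}\le\exp(-\varepsilon_k^{j,\rm in})$. This number starts at most $N$ and stays at least $1$. Including the last block, the epoch contributes at most $1+\ln N$ to $\sum_k\varepsilon_k^{j,\rm in}$. The same holds for outward routes.

It remains to count resets. At most $S-1$ blocks meet more than one interval of Definition 1. Now fix an interval, its sufficient honest set $A^*$, and a residue class. For blocks inside this interval, $\Lambda_k\cap A^*=\emptyset$. After one reset, all later arc sets of this class inside the interval contain $A^*$, so none of these blocks causes another reset.

There are thus at most $4S-1$ resets and at most $4S+2\le6S$ epochs. The total is at most $12S(1+\ln N)$. $\square$

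## Appendix C. Proof of Theorem 1

Put $G=2nLh$. Then $\|y_p\|,\|\hat y_p\|\le G$ and $\|c_p\|\le2GB/h$. At most one $c_p$ per block is nonzero, so
$$\sum_{p\in\text{block }k}\|z_p-z_{p-1}\|\le6nLB\alpha_k.\tag{6}$$
The stepsizes are nonincreasing. Applying (6) to blocks $k-1$ and $k$ shows that $z_p\in C_k$ throughout block $k$.

Let $\Delta_k=\min\{2M,24nLB\alpha_{k-1}\}$ for Algorithm 1, and $\Delta_k=2M$ for Algorithm 2. Then $\operatorname{diam}C_k\le\Delta_k$. We claim that
$$\sum_k\varepsilon_k^j\Delta_k\lesssim M\Phi\qquad\text{for every }j.\tag{7}$$
For Algorithm 2, this is Lemma 2.

For Algorithm 1, put $E_k=\sum_{k'\le k}\varepsilon_{k'}^j$. Each term is at most $2$, so $E_k\le\hat E_{k-1}$. Since $nLB\alpha_{k-1}\le MK/\psi(\hat E_{k-1})$,
$$\Delta_k\le24M\min\Big\{1,\frac K{\psi(\hat E_{k-1})}\Big\}=24M\min\Big\{1,\sqrt{K/\hat E_{k-1}}\Big\}.$$
The function $\min\{1,\sqrt{K/x}\}$ is nonincreasing, and $\varepsilon_k^j=E_k-E_{k-1}$. Lemma 2 therefore gives
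$$\sum_k\varepsilon_k^j\Delta_k\le24M\int_0^{12m}\min\{1,\sqrt{K/x}\}\,dx\le48M\psi(12m).$$
This proves (7). Each block has $B/h$ phases and $\bar x_1^j=z_0$, so Lemma 1 and (7) prove the theorem. $\square$

## Appendix D. Proof of Theorem 2

**Lemma 3.** For fixed $u\in X$ and $\tilde u=(1-\delta/r)u$,
$$\mathbb E\sum_{t\in\text{phase }p}\big[f_t^j(\bar x_p^j)-f_t^j(u)\big]\le\mathbb E\langle a_p^j,\bar x_p^j-\tilde u\rangle+\frac{5LMh}T.$$

*Proof.* Replacing $u$ by $\tilde u$ costs at most $LM/T$ per round.

For deterministic differences, Taylor's theorem gives $\|g_t^j-\nabla f_t^j(\bar x_p^j)\|\le\delta\sqrt dL_H/2\le L/T$. The projection defining $a_p^j$ is then inactive, and convexity gives the claim.

For randomized differences, condition on the history before phase $p$. The $g_t^j$ in this phase are then independent. By (A2), smoothing costs at most $2L\delta\le2LM/T$ per round. This proves the claim for the unclipped sum, with error $3LMh/T$.

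The mean of that sum has norm at most $Lh$, and $\|g_t^j\|\le dL$. Apply (A3) with $x=Lh$, $b=2dL$ and $v=c_0dL^2h$, and put $c_1=2c_0+4/3$. Clipping occurs with probability at most $2e^{-h/(c_1d)}\le1/(dT)$, and it changes the sum by at most $hdL$. Its expected cost is thus at most $2LMh/T$. $\square$

We now prove the theorem. Regret never exceeds $2nLMT$, so assume $Kh\le T$. Write
$$R=nLM\big(\sqrt{KhT}+B\Phi\big).$$
Then $GM$, $GP$ and $nLMB$ are all $O(R)$.

*Step 1: reduction to the leader.* Replace each $u_t$ by the comparator in the first round of its phase, at cost at most $nLhP$. Let $\tilde u_p$ be that comparator scaled by $1-\delta/r$. The sequence $\tilde u_p$ has path length at most $P$.

By Theorem 1, replacing $f_t^j(x_t^i)$ by $f_t^j(x_t^j)$ costs $O(R)$. Apply Lemma 3, and then use Theorem 1 and $\|a_p^j\|\le2Lh$ to replace $\bar x_p^j$ by $z_{p-1}$. With $Q=T/h$,
$$\mathbb E[\mathrm{regret}_T^i]\le\mathbb E\sum_{p=1}^Q\langle y_{p+1},z_{p-1}-\tilde u_p\rangle+O(R).$$
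Since $y_1=0$, shifting the index bounds this sum by
$$\sum_{p=1}^Q\langle y_p,z_p-\tilde u_p\rangle+G\Big(2M+P+2\sum_p\|z_p-z_{p-1}\|\Big).$$
By (6), $\sum_p\|z_p-z_{p-1}\|\le6nLT\alpha_1\le6M\sqrt{KT/h}$. The second term is therefore $O(R)$.

With $e_p=y_p-\hat y_p$, the first term equals $I_1+I_2$, where
$$I_1=\sum_p\langle\hat y_p+c_p,z_p-\tilde u_p\rangle,\qquad I_2=\sum_p\langle e_p-c_p,z_p-\tilde u_p\rangle .$$
We bound both pathwise.

*Step 2: descent.* Set $\tilde u_0=\tilde u_1$. Apply (A1) together with
$$\|z_{p-1}-\tilde u_p\|^2\le\|z_{p-1}-\tilde u_{p-1}\|^2+4M\|\tilde u_p-\tilde u_{p-1}\|.$$
Summation by parts with nonincreasing stepsizes gives
$$I_1\le\frac{4M^2+4MP}{2\alpha_{T/B}}=\frac{2M^2K}{\alpha_{T/B}}\lesssim R.$$
For Algorithm 1, the last step uses $\hat E_k\le8+12m\le20m$.

*Step 3: corruption.* For Algorithm 2, Lemmas 1 and 2 give $I_2\le2M\sum_p\|e_p\|\lesssim nLMBm$.

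For Algorithm 1, the errors in the last two blocks are never corrected. Since $\|e_p\|\le2G$, they contribute at most $16nLMB$. For any earlier block $k$, let $p'$ be the first phase of block $k+2$. The errors of block $k$ and their correction together contribute
$$\sum_{p\in\text{block }k}\big\langle e_p,\ (z_p-z_{p'})-(\tilde u_p-\tilde u_{p'})\big\rangle.$$

By (6), $\|z_p-z_{p'}\|\le\Delta_k$. Also $\|\tilde u_p-\tilde u_{p'}\|\le\theta_k$, where $\theta_k$ is the smaller of $2M$ and the path length of the comparator over blocks $k,k+1,k+2$. Since $\sum_k\theta_k\le3P$,
$$\sum_k\varepsilon_k^j\theta_k\le\min\{24Mm,\,6P\}\lesssim M\min\{m,K\}\le M\psi(m).$$
Lemma 1 and (7) now give
$$I_2\le16nLMB+4LB\sum_j\sum_k\varepsilon_k^j(\Delta_k+\theta_k)\lesssim R.$$
This proves (4). The final assertion follows from $h\le B$ and $B\psi(T/B)\le\sqrt{KBT}$. $\square$

## Appendix E. Proof of Theorem 3

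Fix a set $V_1$ of at least $n/2$ agents, an agent $o\notin V_1$, and $\nu\ge1$ disjoint windows of $\beta$ consecutive rounds. Draw independent uniform signs $\sigma_1,\dots,\sigma_\nu$. In window $k$, give every agent of $V_1$ the loss $\sigma_kLx[1]$. All other losses are zero. Call window $k$ *blind* if the decisions of $o$ in it are independent of $\sigma_k$.

**Lemma 4.** If all windows are blind, then some choice of signs and comparators gives $\mathbb E[\mathrm{regret}_T^o]\gtrsim nLM\beta\psi(\nu)$.

*Proof.* The expected loss of $o$ is zero. Let $J=\min\{\nu,\lfloor1+P/(2M)\rfloor\}$, so that $J\ge\min\{\nu,K/4\}$. Divide the windows into $J$ consecutive groups, each of size at least $\nu/(2J)$.

On each group, use the better of the two points $\pm M\mathbf e^1$. The path length is at most $2M(J-1)\le P$. By (A4), the expected regret is at least
$$\tfrac n2LM\beta\,J\sqrt{\nu/(6J)}\gtrsim nLM\beta\psi(\nu).$$
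Some sign sequence attains the average. $\square$

A *split* consists of a set $Z\supseteq V_1$ with $o\notin Z$ and a partition $\Gamma_+,\Gamma_-$ of the links leaving $Z$.

**Lemma 5.** Suppose each window $k$ has a split determined by $\sigma_1,\dots,\sigma_{k-1}$. Suppose also that the links in $\Gamma_{-\sigma_k}$ are adversarial in this window, except possibly in its last round. Then the adversary can make all windows blind.

*Proof.* At the start of window $k$, form two copies of the agents in $Z$, with the same states and coins. One copy receives losses of sign $+$, and the other losses of sign $-$. Both receive the messages sent from outside $Z$. Agents outside $Z$ hear the first copy on $\Gamma_+$ and the second on $\Gamma_-$. This coupled system does not depend on $\sigma_k$.

In the real execution, the copy of sign $\sigma_k$ is genuine. The adversary simulates the other copy and delivers its messages on $\Gamma_{-\sigma_k}$, which needs no future coins. It forwards all other messages faithfully, so nothing observed so far depends on later signs.

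The decisions of $o$ thus agree with those in the coupled system. This includes the last round of the window, because decisions precede communication. $\square$

Now take $|V_1|=\lceil n/2\rceil$ and $s\in V_1$. Call the agents outside $V_1\cup\{o\}$ *relays*. In each interval, the links that stay honest will be the self-loops, all links into $s$, all links out of $o$, and one path
$$s=v_0\to v_1\to\dots\to v_{D-3}\to o$$
through distinct relays. These links have diameter at most $D$. All other links are adversarial, except in rounds divisible by $B$.

*The additive term.* Take blocks as windows, and put $q=\lfloor\log_2(n/4)\rfloor$. We determine the path from the signs, spending $q$ blocks on each hop.

Given $v_0,\dots,v_{\ell-1}$, at least $n/4$ relays are unused. Let $U$ consist of $2^q$ of them, and put $Z=V_1\cup\{v_1,\dots,v_{\ell-1}\}$. In each of the next $q$ blocks, divide $U$ into halves $U_+$ and $U_-$. Let
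$$\Gamma_-=\{v_{\ell-1}\to u:u\in U_-\},$$
and let $\Gamma_+$ contain all other links leaving $Z$. Then replace $U$ by $U_{\sigma_k}$. The last remaining relay is $v_\ell$.

The only link leaving $Z$ that stays honest is $v_{\ell-1}\to v_\ell$. It belongs to $\Gamma_{\sigma_k}$ in each of these blocks, so Lemma 5 applies.

One interval supplies $(D-3)q\gtrsim D\ln n$ blind blocks. Repeat the construction $S$ times. If the horizon ends earlier, complete the current path using additional signs; if it ends later, extend the last interval. This gives $\nu\gtrsim\min\{SD\ln n,T/B\}$ blind blocks, and Lemma 4 yields the second term of (5).

Applying just the first split to a gap of $g$ rounds without trusted links gives regret $\gtrsim nLMg$, as used in Section 4.

*The first term.* Fix one path, and let all adversarial links deliver a constant message. Information from $V_1$ then needs $D-2$ transmissions to reach $o$, unless a trusted round intervenes. Every window of $\beta=D-2$ rounds inside a block is therefore blind.

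There are $\lfloor B/\beta\rfloor\lfloor T/B\rfloor\ge T/(4\beta)$ disjoint such windows. Lemma 4 gives regret $\gtrsim nLM\min\{T,\sqrt{KDT}\}$. The larger of the two lower bounds is at least half their sum.

The matching upper bound follows from Theorem 2, Remark 1 and the trivial bound $2nLMT$. Finally, if untrusted links are ignored, every block is blind without any attack. Lemma 4 with $\beta=B$ and $\nu=\lfloor T/B\rfloor$ gives the last assertion. $\square$

## Appendix F. Proof of Theorem 4

**Lemma 6 (Balanced split).** Let an acyclic digraph be the union of its $N\ge2$ paths from $s$ to $o$. There are a vertex set $Z$, containing $s$ but not $o$, and a partition $\Gamma_+,\Gamma_-$ of the edges leaving $Z$, such that each part is avoided by at least $N/4$ of the paths.

*Proof.* Order the vertices topologically as $s=v_0,\dots,v_q=o$. Every path leaves each set $Z_i=\{v_0,\dots,v_i\}$, $i<q$, exactly once. Choose a path uniformly at random, and call an edge *heavy* if it is used with probability above $3/4$.

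Suppose some $Z_i$ has no heavy outgoing edge. Add its outgoing edges to $\Gamma_+$ in decreasing order of probability, until their total reaches $1/4$. The total is then at most $3/4$, which gives the required split.

Suppose instead that every $Z_i$ has a heavy outgoing edge. This edge is unique. An edge $v_a\to v_b$ leaves exactly the sets $Z_a,\dots,Z_{b-1}$. The index intervals of the heavy edges therefore partition $\{0,\dots,q-1\}$, so the heavy edges form an $s$–$o$ path $\pi$.

Among pairs $u,v$ on $\pi$ joined by at least two paths, choose one closest along $\pi$. Such a pair exists because $N\ge2$. Let $e$ be the edge of $\pi$ leaving $u$. By minimality, exactly one $u$–$v$ path starts with $e$.

The random path visits each of $u$ and $v$ with probability above $3/4$, and hence visits both with probability above $1/2$. Conditional on this event, its $u$–$v$ segment is uniform, by acyclicity. The segment therefore avoids $e$ with conditional probability at least $1/2$. So $e$ is avoided with probability above $1/4$, contradicting that it is heavy. $\square$

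Let $V_1$ be the agents outside $H$. In each block, apply Lemma 6 to the union of the surviving paths, initially all of $H$. Add $V_1$ to $Z$, put any further links leaving $Z$ into $\Gamma_+$, and delete $\Gamma_{-\sigma_k}$.

At least a quarter of the paths survive each step, so the process continues for at least $\lceil\log_4N\rceil$ blocks. Declare one path that survives to the end honest for this interval, and all other edges of $H$ adversarial. Links into $s$ and out of $o$ never leave $Z$. Thus every link in $\Gamma_{-\sigma_k}$ is adversarial, and Lemma 5 applies.

Repeating this over $S$ intervals as in Appendix E gives
$$\nu=\min\{S\lceil\log_4N\rceil,\lfloor T/B\rfloor\}\gtrsim m$$
blind blocks. Lemma 4 proves the lower bound.

For the converse, let $\rho(v)$ be the length of a longest $s$–$v$ path in $H$, and put $D=1+\rho(o)$. Define the plan as follows:

- $F_1$ contains all links into $s$.
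- For $2\le\ell\le D$, $F_\ell$ contains the self-loops and the edges $u\to v$ of $H$ with $\rho(v)=\ell-1$.
- $F_{D+1}$ contains all links out of $o$, and later levels contain only self-loops.

Each edge of $H$ has a unique level, and these levels increase along every path. Hence each agent has exactly one inward route per $s$–$o$ path, and exactly one outward route. The plan therefore has parameter $N$, and the attacks in question are $S$-stable for it. $\square$

## References

[1] Y. Liu, Y. Tang, W. Mei. Zeroth-order algorithms for distributed online optimization against Byzantine edge attacks. arXiv:2511.05104.

[2] S. Sundaram, B. Gharesifard. Distributed optimization under adversarial nodes. *IEEE Trans. Automatic Control*, 2019.

[3] S. Sahoo, A. Gokhale, R. K. Kalaimani. Distributed online optimization with Byzantine adversarial agents. arXiv:2109.12340.

[4] X. Dong, Z. Wu, Q. Ling, Z. Tian. Byzantine-robust distributed online learning: taming adversarial participants in an adversarial environment. arXiv:2307.07980.

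[5] M. Yemini, A. Nedić, A. J. Goldsmith, S. Gil. Resilient distributed optimization for multi-agent cyberphysical systems. arXiv:2212.02459.

[6] H. Lee, D. Panagou. Fully Byzantine-resilient distributed multi-agent Q-learning. arXiv:2604.02791.

[7] D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 1982.

[8] A. Maurer, S. Tixeuil, X. Défago. Reliable communication in a dynamic network in the presence of Byzantine faults. arXiv:1402.0121.

[9] M. Franklin, R. N. Wright. Secure communication in minimal connectivity models. *J. Cryptology*, 2000.

[10] B. Awerbuch, D. Holmer, C. Nita-Rotaru, H. Rubens. An on-demand secure routing protocol resilient to Byzantine failures. *ACM WiSe*, 2002.

[11] Y. Amir, P. Bunn, R. Ostrovsky. Authenticated adversarial routing. arXiv:0808.0156.

[12] M. J. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Information Theory*, 2002.

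[13] Y. Wan, C. Yao, Y. Ma, M. Song, L. Zhang. Non-stationary delayed online convex optimization: from full-information to bandit setting. arXiv:2305.12131.

[14] G. Flaspohler et al. Online learning with optimism and delay. *ICML*, 2021.

[15] Y. Bar-On, Y. Mansour. Non-stochastic bandits with evolving observations. arXiv:2405.16843.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[17] E. Takimoto, M. K. Warmuth. Path kernels and multiplicative updates. *JMLR*, 2003.

[18] Z. Fan, A. Maiti, K. Jamieson, L. J. Ratliff, G. Farina. On the universal near optimality of Hedge in combinatorial settings. arXiv:2510.17099.

[19] L. He, S. P. Karimireddy, M. Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545.

[20] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

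[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[22] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[23] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
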